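# An Elementary Proof of the Entropy Estimate for Distribution Functions with an $m$-Monotone Density

Claude

*Autonomous unpublished manuscript*

AMS 2000 Subject classification: 41A46 (46B50, 62G07)

Keywords: metric entropy, $m$-monotone function, change of variable, monotone sequence

**Abstract.** For each fixed $m\ge1$, the probability distribution functions on $[0,1]$ with an $m$-monotone density have $L^2$ metric entropy of order $\varepsilon^{-1/(m+1)}$. We give a short, self-contained proof of this theorem of Gao, using one change of variable and elementary counting.

## 1 Introduction

A statistician who does not know a parametric form for a density may still know its shape, for instance that it is decreasing, or decreasing and convex. The accuracy of estimation under such a constraint depends on the size of the resulting class, and this size is measured by metric entropy.

For $T\subset L^2[0,1]$, let $N(\varepsilon,T,\|\cdot\|_2)$ be the least number of closed balls of radius $\varepsilon$ that cover $T$. Its logarithm is the metric entropy of $T$; see Kolmogorov and Tihomirov (1961). Using open balls, or requiring the centers to lie in $T$, amounts to changing $\varepsilon$ by at most a constant factor.

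A function $f$ on $(0,1)$ is *$1$-monotone* if it is non-negative and non-increasing. For $m\ge2$, it is *$m$-monotone* if each of the functions $(-1)^jf^{(j)}$, $0\le j\le m-2$, is non-negative, non-increasing and convex. We do not require $f$ to be bounded. Let $\mathcal M_m$ be the class of probability distribution functions on $[0,1]$ with an $m$-monotone density.

As in Gao (2008), it is convenient to pass to smooth functions. Let $\mathcal S_m$ consist of the $F\in C^\infty[0,1]$ such that
$$F(0)=0,\qquad F(1)\le1,\qquad (-1)^{j-1}F^{(j)}\ge0\quad(1\le j\le m+1).$$

**Lemma 1.1.** *Every $F\in\mathcal M_m$ is a uniform limit of functions in $\mathcal S_m$.*

*Proof.* Let $\rho$ be a $C^\infty$ probability density with compact support in $(0,1)$. For $0<\eta<1$, put
$$G_\eta(x)=\int_0^1F\big((1-\eta)x+\eta y\big)\rho(y)\,dy=\frac1\eta\int_0^1F(z)\,\rho\Big(\frac{z-(1-\eta)x}{\eta}\Big)dz .$$
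The second expression shows that $G_\eta\in C^\infty[0,1]$. In the first, the argument of $F$ stays in a compact subset of $(0,1)$, so we may differentiate under the integral. Sign, monotonicity and convexity are preserved by increasing affine substitutions and by averaging, so $G_\eta'$ is $m$-monotone. Since also $0\le G_\eta\le1$, we have $G_\eta-G_\eta(0)\in\mathcal S_m$. These functions tend uniformly to $F$ as $\eta\to0$, because $F$ is uniformly continuous and $F(0)=0$. $\square$

We shall prove the following result.

**Theorem 1.2** (Gao (2008))**.** *For every integer $m\ge1$,*
$$\log N(\varepsilon,\mathcal M_m,\|\cdot\|_2)\asymp\varepsilon^{-1/(m+1)}\qquad\text{as }\varepsilon\to0^+,$$
*that is, the ratio of the two sides stays between positive constants that depend only on $m$.*

Gao's proof starts from an integral representation of $\mathcal M_m$. It then uses the duality of metric entropy (Artstein et al. (2004)), the link between entropy and small ball probabilities (Kuelbs and Li (1993), Li and Linde (1999)), a Gaussian correlation inequality (Li (1999)), and the small ball estimate for integrated Brownian motion (Chen and Li (2003)). The closest later work is Gao and Wellner (2009), who bound the bracketing entropy of bounded $k$-monotone functions. Applied to $1-F$ with $k=m+1$, their result also gives the upper bound. We use none of these results, and we do not prove their bracketing version.

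A direct proof of the upper bound meets two difficulties, each usually handled by an argument over many scales.

The first is that the derivatives of $F$ may blow up at $0$. The customary remedy is to cut the interval into many pieces that shrink toward the endpoint, and to allot an error to each; see Guntuboyina and Sen (2013) for convex functions. We use instead a single isometry of $L^2$, which can be viewed as a continuous form of the graded meshes of Rice (1969).

The second is already present for bounded monotone functions. Their $L^1$ entropy is bounded by counting staircases on a grid; see De Lellis and Golse (2005) and Dutta and Nguyen (2018). In $L^2$ a fixed grid is too coarse near a large jump. The standard arguments refine it adaptively, through a number of levels that grows as $\varepsilon\to0$; see Birman and Solomjak (1967), Van der Vaart and Wellner (1996, Theorem 2.7.5), and Gao and Wellner (2007). We show that one refinement suffices: a cell on which the staircase climbs $d$ steps is cut into $d$ equal parts.

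We have not seen these two shortcuts used for this problem. The remaining steps are standard. Higher orders are reached by the multiplicativity of entropy numbers (Carl and Stephani (1990)). The lower bound combines the bump construction of Kolmogorov and Tihomirov (1961) with the Gilbert–Varshamov count. All steps are proved below.

## 2 A Change of Variable

Let $B_p$ be the closed unit ball of $L^p[0,1]$, and let $Jh(t)=\int_0^th(x)\,dx$. Put $r=2m+1$ and
$$(UF)(t)=\sqrt r\;t^mF(t^r).$$
The substitution $x=t^r$ shows that $U$ is a linear isometry of $L^2[0,1]$ onto itself.

**Lemma 2.1.** *There is a constant $A>0$, depending only on $m$, such that $U\mathcal S_m\subset A\,J^{m+1}B_1$.*

*Proof.* Let $F\in\mathcal S_m$ and $a_j=\int_0^1x^{j-1}|F^{(j)}(x)|\,dx$. Then $a_1=F(1)\le1$. For $1\le j\le m$, the derivative of $|F^{(j)}|$ is $-|F^{(j+1)}|$, so integration by parts gives $a_{j+1}=ja_j-|F^{(j)}(1)|\le ja_j$. Hence
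$$a_j\le(j-1)!\qquad(1\le j\le m+1).\tag{1}$$

Let $H=UF$. By induction on $i$,
$$H^{(i)}(t)=\sum_{j=0}^ic_{i,j}\,t^{m-i+rj}F^{(j)}(t^r),\tag{2}$$
where the $c_{i,j}$ do not depend on $F$, and $c_{i,0}=\sqrt r\,m(m-1)\cdots(m-i+1)$. Since $F(0)=0$, (2) gives $H^{(i)}(0)=0$ for $0\le i\le m$. Thus $H=J^{m+1}H^{(m+1)}$.

For $i=m+1$, the term $j=0$ in (2) vanishes. Substituting $x=t^r$ and using (1), we get
$$\|H^{(m+1)}\|_1\le\sum_{j=1}^{m+1}|c_{m+1,j}|\int_0^1t^{rj-1}|F^{(j)}(t^r)|\,dt=\frac1r\sum_{j=1}^{m+1}|c_{m+1,j}|\,a_j\le A.\qquad\square$$

## 3 Proof of the Main Result

Let $n$ be a positive integer. For $\ell\le n+1$, the number of non-decreasing sequences of length $\ell$ in $\{0,\dots,n\}$ is
$$\binom{n+\ell}{n}\le\binom{2n+1}{n}\le4^n.\tag{3}$$

**Lemma 3.1.** *The non-decreasing functions $g:[0,1]\to[0,1]$ can be covered by $16^n$ balls of radius $2/n$ in $L^2$.*

*Proof.* Let $q=\lfloor ng\rfloor$. For $1\le i\le n$, let $I_i=[\frac{i-1}n,\frac in)$ and $d_i=q(\frac in)-q(\frac{i-1}n)$, so that $\sum_id_i\le n$. Cut $I_i$ into $\max(d_i,1)$ equal pieces. Let $s$ be the step function that is constant on each piece and agrees with $q$ at its left endpoint.

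If $d_i=0$, then $s=q$ on $I_i$. If $d_i\ge1$, the pieces of $I_i$ have length $1/(nd_i)$, and the increments of $q$ over them add up to $d_i$. On each piece, $q-s$ lies between $0$ and the corresponding increment. Therefore
$$\int_{I_i}(q-s)^2\le d_i\int_{I_i}(q-s)\le d_i\cdot\frac1{nd_i}\cdot d_i=\frac{d_i}n .$$
Summing over $i$ gives $\|q-s\|_2\le1$. As $0\le ng-q<1$, we obtain $\|g-s/n\|_2\le2/n$.

It remains to count the functions $s$. By (3), there are at most $4^n$ choices for the values of $q$ at $0,\frac1n,\dots,1$. These values determine the new cut points, which number at most $\sum_id_i\le n$. By (3) again, there are at most $4^n$ choices for the values of $q$ at the new points. The two lists determine $s$. $\square$

**The upper bound.** For $h\in B_1$, we have $Jh=Jh_+-Jh_-$, a difference of two non-decreasing functions with values in $[0,1]$. By Lemma 3.1, there is a set $T\subset L^2$ of at most $256^n$ elements such that
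$$JB_1\subset T+\delta B_2,\qquad\delta=4/n.$$
We claim that for each $k\ge1$ there is a set $T_k\subset L^2$ of at most $256^{kn}$ elements such that
$$J^kB_1\subset T_k+\delta^kB_2 .\tag{4}$$
Take $T_1=T$. If (4) holds for $k$, then since $B_2\subset B_1$,
$$J^{k+1}B_1\subset JT_k+\delta^kJB_1\subset(JT_k+\delta^kT)+\delta^{k+1}B_2 ,$$
and we may take $T_{k+1}=JT_k+\delta^kT$. This proves the claim.

By Lemma 2.1 and (4), and because $U$ is a surjective isometry, $\mathcal S_m$ is covered by $256^{(m+1)n}$ closed balls of radius $A(4/n)^{m+1}$. Their union is closed, so it contains $\mathcal M_m$ by Lemma 1.1. Choosing $n=\lceil4(A/\varepsilon)^{1/(m+1)}\rceil$ gives
$$\log N(\varepsilon,\mathcal M_m,\|\cdot\|_2)\le(m+1)\,n\log256=O\big(\varepsilon^{-1/(m+1)}\big).$$

**The lower bound.** Let $F_0(x)=(1-e^{-x})/(1-e^{-1})$. Then $(-1)^{j-1}F_0^{(j)}\ge1/2$ on $[0,1]$ for all $j\ge1$. Fix a non-zero $\psi\in C^\infty(\mathbb R)$, with compact support in $(0,1)$, such that $|\psi^{(j)}|\le1/2$ for $1\le j\le m+1$. For $\sigma\in\{0,1\}^n$, put
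$$F_\sigma(x)=F_0(x)+n^{-m-1}\sum_{i=1}^n\sigma_i\,\psi(nx-i+1).$$
The summands have disjoint supports, so $|(F_\sigma-F_0)^{(j)}|\le1/2$ for $1\le j\le m+1$. Also $F_\sigma(0)=0$ and $F_\sigma(1)=1$. Hence $F_\sigma\in\mathcal M_m$. If $d(\sigma,\tau)$ is the number of coordinates in which $\sigma$ and $\tau$ differ, then
$$\|F_\sigma-F_\tau\|_2\ge\|F_\sigma-F_\tau\|_1=\|\psi\|_1\,n^{-m-2}\,d(\sigma,\tau).\tag{5}$$

For small $\varepsilon$, let $n$ be the largest integer with $\varepsilon\le\|\psi\|_1n^{-m-1}/8$, so that $n\asymp\varepsilon^{-1/(m+1)}$. If a ball of radius $\varepsilon$ contains $F_\sigma$ and $F_\tau$, then $d(\sigma,\tau)\le n/4$ by (5). For fixed $\sigma$, the number of such $\tau$ is at most
$$\sum_{\tau\in\{0,1\}^n}3^{\,n/4-d(\sigma,\tau)}=3^{n/4}(4/3)^n=2^n(16/27)^{n/4}.$$
Thus at least $(27/16)^{n/4}$ balls are needed to cover all $2^n$ functions $F_\sigma$, and
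$$\log N(\varepsilon,\mathcal M_m,\|\cdot\|_2)\ge\frac n4\log\frac{27}{16}\asymp\varepsilon^{-1/(m+1)}.$$
This completes the proof of Theorem 1.2. $\square$

## 4 Some Remarks

The same argument gives Theorem 1.2 in $L^p$ for each $1\le p<\infty$, with constants depending on $m$ and $p$. The lower bound was proved in $L^1$. For the upper bound we may assume that $p$ is an integer. Lemma 2.1 holds with the same proof for the $L^p$ isometry $F\mapsto r^{1/p}t^mF(t^r)$, where $r=pm+1$. Since $B_p\subset B_1$, only Lemma 3.1 needs to be changed.

For an interval $I$ with endpoints $a<b$, let $w(I)=1+q(b)-q(a)$. Start from the trivial partition $P_0$ of $[0,1]$, and obtain $P_{\ell+1}$ by cutting each $I\in P_\ell$ into $w(I)$ equal pieces $I'$. For these pieces $\sum w(I')\le2w(I)$ and $w(I')\le w(I)$, so
$$\sum_{I'\subset I}|I'|\,w(I')^{\ell+1}\le2\,|I|\,w(I)^{\ell}.$$
By induction, $\sum_{I\in P_p}|I|\,w(I)^p\le2^p$. Define $s$ on $P_p$ as before. Then $0\le ng-s\le w(I)$ on each $I\in P_p$, and so $\|g-s/n\|_p\le2/n$. Each round adds at most $n$ cut points, whose positions are determined by the earlier values of $q$. By (3), there are at most $4^{(p+1)n}$ choices for $s$, as required.

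Gao (2008) also considers other sign patterns for the derivatives, using general integrated Brownian motions. These too can be treated directly. Fix signs $e_1=1$ and $e_2,\dots,e_{m+1}\in\{-1,1\}$, and consider the distribution functions $F\in C^\infty[0,1]$, with $F(0)=0$ and $F(1)=1$, such that $e_jF^{(j)}\ge0$ for $1\le j\le m+1$. With $v(x)=x(1-x)$, integration by parts gives
$$\int_0^1v^j|F^{(j+1)}|=\Big|\int_0^1(v^j)'F^{(j)}\Big|\le j\int_0^1v^{j-1}|F^{(j)}|\qquad(1\le j\le m).$$
Hence $F(x/2)$ and $1-F(1-x/2)$ both vanish at $0$ and satisfy (1) up to a factor $2^m$. The proof of Lemma 2.1 needs nothing more, so the upper bound holds on each half of $[0,1]$. For the lower bound, let $F_0$ be the multiple of $\sum_{j=1}^{m+1}e_j3^{-j}x^j/j!$ with $F_0(1)=1$. Each $e_jF_0^{(j)}$ is then bounded below by a positive constant, and the construction of Section 3 applies with a smaller $\psi$. So this class also has $L^2$ entropy of order $\varepsilon^{-1/(m+1)}$.
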